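# Geometric Median Regression in Nearly √Rank Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regression form of the geometric median problem: given covariates $b_1,\dots,b_n$ spanning $\mathb{R}^k$ and responses $a_1,\dots,a_n\in\mathbb{R}^d$, minimize $\sum_i\|X^\top b_i-a_i\|_2$ over $X\in\mathbb{R}^{k\times d}$. Special cases include the geometric median ($k=1$), $\ell_1$ regression ($d=1$), and Euclidean multifacility location. General theory gives self-concordant barriers for the epigraph with parameter $O(\min\{n,kd\})$.

We construct an explicit barrier with parameter $O(k\log^2(2nk))$ for every $d$. We also show that for every choice of covariates, some responses force the parameter to be at least $k+1$. For $k=1$ this answers a question of Cohen, Lee, Miller, Pachocki and Sidford up to a factor of $O(\log^2 n)$.

The construction yields a randomized algorithm that finds a $(1+\epsilon)$-approximate solution in $\widetilde O(\sqrt k)$ iterations, each costing about as much as forming and solving the normal equations of a least squares fit. A second implementation takes total time $\widetilde O(nkd+k^4d)$. Running times count operations on real numbers, and $\widetilde O$ hides powers of $\log(nkd/\epsilon)$.

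## 1 Introduction

A classical robust way to fit a linear model to vector-valued data is to minimize the sum of the Euclidean errors [1]:

$$\min_{X\in\mathbb{R}^{k\times d}}\ \sum_{i\in[n]}\|X^\top b_i-a_i\|_2. \tag{1.1}$$

If $k=1$ and every $b_i=1$, this is the Fermat–Weber problem. If the $b_i$ are weighted incidence vectors of a graph, it asks for positions of $k$ facilities that minimize the length of a network joining them to each other and to fixed sites. We work with the more general objective

$$f(X)=\tfrac12\|B_0X-A_0\|_F^2+\sum_{i\in[n]}\|B_iX-A_i\|_F, \tag{1.2}$$

where each $B_i$ has $k$ columns and together they have rank $k$. This also covers sum-of-norms clustering [9] and total variation denoising of vector-valued signals.

Standard interior point methods take $\widetilde O(\sqrt n)$ iterations on (1.1). Two cases are known to be much easier. For $d=1$, Lee and Sidford [10] need $\widetilde O(\sqrt k)$ iterations. For $k=1$, Cohen, Lee, Miller, Pachocki and Sidford [6] need $O(\log(n/\epsilon))$ long steps. The analysis in [6] is outside self-concordance theory, and its authors ask for the smallest parameter of a barrier for the set $\sum_i\|x-a_i\|_2\le c$.

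We show that both cases follow, up to logarithms, from one fact: the barrier parameter is governed by $k$, although there are $kd$ variables. The epigraph of (1.2) has a barrier with parameter $O(k\log^2(2nk))$ (Theorem 1). For (1.1), every design of rank $k$ admits responses that force parameter at least $k+1$ (Theorem 2). In particular, the set in the question of [6] has a barrier with parameter $O(\log^2(2n))$.

We then give algorithms for the case in which $B_1,\dots,B_n$ have $O(1)$ rows each and $B_0$ has $O(k)$ rows. From any $X_0$ they reach additive error $\epsilon f(X_0)$ with high probability. Without the quadratic term they reach relative error $\epsilon$.

The first algorithm takes $\widetilde O(\sqrt k)$ iterations and time linear in $d$ up to logarithms (Theorem 3). For example, it solves sum-of-norms clustering of $k$ points in dimension $d\le k$ in time $\widetilde O(k^{2.88})$. The second takes time $\widetilde O(nkd+k^4d)$ (Theorem 4). For dense data with $n\ge k^3$, this is the cost of polylogarithmically many direct evaluations of the objective.

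We do not remove the logarithmic gap between Theorems 1 and 2. Also, the specialized algorithms remain faster in the two boundary cases: [6] has fewer logarithms for $k=1$, and [3] takes time $\widetilde O(nk+k^{2.5})$ for $\ell_1$ regression.

### 1.1 Previous Work

Nesterov and Nemirovski [16] give barriers for this problem with parameters $O(n)$ and $O(kd)$. The first underlies the algorithm of Xue and Ye [23], whose iterations solve linear systems in $kd$ unknowns. The second is the universal barrier. The entropic barrier [4], and the recent extension of the Lee–Sidford barrier to semidefinite constraints [17], also measure complexity by the number of variables. We know of no earlier barrier for (1.1) with parameter polynomial in $k$ and $\log(nd)$.

| Authors | Iterations | Comments |
|---|---|---|
| Xue and Ye [23] | $\widetilde O(\sqrt n)$ | Systems of size $kd$ |
| Chin et al. [5] | $\widetilde O(n^{1/3}\epsilon^{-8/3})$ | Multiplicative weights |
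| Lee and Sidford [10] | $\widetilde O(\sqrt k)$ | Only $d=1$ |
| Cohen et al. [6] | $O(\log(n/\epsilon))$ | Only $k=1$ |
| Manoj and Ovsiankin [13] | $\widetilde O(\sqrt{kd}/\epsilon)$ | Sparsification, then [23] |
| **This paper** | $\widetilde O(\sqrt k)$ | Systems of size $\widetilde O(k)$ |

*Table 1: Selected results for (1.1).*

Sampling can reduce $n$ to a quantity independent of $d$, at a cost polynomial in $1/\epsilon$ [22]. It therefore does not give high accuracy.

We use several earlier ideas. Our weights are a regularized form of Lewis weights [12]. Their use with a logarithmic exponent in a barrier is due to Lee and Sidford [10], and the regularization by $k/n$ goes back to Vaidya and Atkinson [20]. Our treatment of the epigraph follows the compatibility calculus of [16]. We differentiate along geodesics of the positive definite cone, as in [8].

For the implementation, we estimate sampling probabilities by Gaussian projection [18] using the previous preconditioner, as in [11]. Lazy updates, random steps, and sketch-based samplers for interior point methods were developed in [7, 2, 3].

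### 1.2 Overview of the Barrier and the $\widetilde O(\sqrt k)$ Iteration Algorithm

**Obstacles.** The Hessian of the geometric median objective is close to a multiple of the identity outside one direction, and [6] handles that direction by line search. For general $k$ there can be $\Theta(k)$ such directions, and searching them is at least as hard as $\ell_1$ regression. Weighting each term by its leverage in the Hessian does not help either, since these leverages sum to $kd$.

**A weaker requirement.** We use the identity $\|R\|=\inf_{\tau>0}\frac12(\|R\|^2/\tau+\tau)$. Along a line, the third derivative of $\|R\|^2/\tau$ is its second derivative times $-3\tau'/\tau$. So self-concordance needs only that the local norm bound the relative movement $\|B_iH\|/\tau_i$ of every residual. It does not need the Hessians of the individual terms to be stable.

For (1.1), such a bound follows from weights $w_j$ that satisfy

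$$\frac{(b_i^\top h)^2}{\tau_i^2}\le O(1)\sum_j w_j\frac{(b_j^\top h)^2}{\tau_j^2}\qquad\text{for all } i \text{ and all } h\in\mathbb{R}^k.$$

Weights of total $O(k)$ suffice. Summing the inequality over the columns of $H$ then gives the bound for every $d$. We generate the weights from an auxiliary ellipsoid in $\mathbb{R}^k$, and minimize over this ellipsoid and $\tau$ together.

**From the barrier to an algorithm.** We update $X$ and the ellipsoid by preconditioned gradient steps. The Hessian in $X$ is approximated by an operator $M\otimes I$ minus a correction whose trace relative to $M\otimes I$ is at most $k$. This extends the structure found in [6]. It implies that $\widetilde O(k)$ sampled terms give a preconditioner, which we invert by the Woodbury formula.

### 1.3 Overview of the $\widetilde O(nkd+k^4d)$ Time Algorithm

We keep an outdated copy of each residual and refresh it at a random rate that dominates its speed. Only $\widetilde O(n/\sqrt k)$ copies are refreshed per step. A sample of $\widetilde O(k^2)$ terms then corrects the outdated gradient.

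### 1.4 Paper Organization

Section 2 sets notation. Section 3 states the structural results and Section 4 gives the algorithm. Their proofs are in Appendices A and B. Appendix C gives the second implementation, and Appendix D states the outside results that we use.

## 2 Notation

### 2.1 General Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. We identify a quadratic form with its bilinear form and its self-adjoint operator. Two forms are within a factor $C$ if each is at most $C$ times the other.

A *$\nu$-self-concordant barrier* for a closed convex set is a convex $C^3$ function $F$ on its interior that tends to infinity at the boundary. Along every line it must satisfy $|F'''|\le2(F'')^{3/2}$ and $(F')^2\le\nu F''$.

Arithmetic, comparisons, square roots, and draws of uniform, Gaussian or Poisson scalars have unit cost. We put $\omega=2.372$, so that products, inverses and Cholesky factors of $k\times k$ matrices take time $O(k^\omega)$ [21]. Throughout, $\epsilon\in(0,\frac12)$. *High probability* means failure probability at most any fixed power of $\epsilon/(nkd)$. The symbol $\Lambda$ denotes a sufficiently large integer of size $\widetilde O(1)$.

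### 2.2 Problem Notation

In (1.2) we assume that $n\ge1$, that $B_1,\dots,B_n$ are nonzero, and that $\sum_{i=0}^nB_i^\top B_i\succ0$. Let $X_*$ be a minimizer and $f_*=f(X_*)$. Put $R_i=B_iX-A_i$ and $\rho_i=\|R_i\|$. The matrices $B$ and $A$ are obtained by stacking the $B_i$ and $A_i$ for $i\in[n]$. Sums over $i$ range over $[n]$.

### 2.3 Penalized Objective Notation

Set

$$\mu=k/n,\qquad p=2+\lceil\ln(2nk)\rceil,\qquad \psi(x)=e^{px}/p+\mu e^{2x}/2.$$

For an invertible $L\in\mathbb{R}^{k\times k}$ and $\tau\in\mathbb{R}^n_{>0}$, let $\sigma_i=\|B_iL\|$ and $\chi_i=\sigma_i/\tau_i$. Define

$$Q=\tfrac12\|B_0X-A_0\|^2+\tfrac12\|B_0L\|^2+\tfrac12\sum_i\Big(\frac{\rho_i^2}{\tau_i}+\tau_i\Big),$$

$$\Phi=\sum_i\big(\psi(\ln\chi_i)-\mu\ln\tau_i\big)-\ln|\det L|.$$

Both depend on $L$ only through $LL^\top$, and $\inf_{L,\tau}Q=f(X)$. The weights are

$$w_i=\psi'(\ln\chi_i)=\chi_i^p+\mu\chi_i^2,\qquad v_i=w_i+\mu,\qquad h_i=\psi''(\ln\chi_i)\in[2w_i,pw_i].$$

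For a path parameter $t>0$, put

$$P_i=L^\top B_i^\top B_iL/\sigma_i^2,\qquad W_0=tL^\top B_0^\top B_0L,\qquad W=W_0+\sum_iw_iP_i.$$

Each $P_i$ is positive semidefinite with trace one.

The *penalized objective* is $G_t(X,L)=\min_\tau(tQ+\Phi)$. A *state* is a triple $z=(t,X,L)$. At a state, $\tau$ always denotes the minimizer. Its coordinates are the unique positive solutions of

$$t(\tau_i^2-\rho_i^2)=2v_i\tau_i. \tag{2.1}$$

A state is *regular* if $\frac12I\preceq W\preceq2I$.

We move a state along curves $(X+\lambda H,\,Le^{\lambda E})$ with $E$ symmetric. With $Y_i=R_i/\tau_i$, the gradient of $G_t$ in the coordinates $(H,E)$ is

$$g=(g_X,g_L)=\Big(tB_0^\top(B_0X-A_0)+t\sum_iB_i^\top Y_i,\ \ W-I\Big).$$

Finally, define

$$N_i(\Delta)=\min_{\delta\in\mathbb{R}}\Big\{\frac t{\tau_i}\|\Delta-\delta R_i\|^2+v_i\delta^2\Big\}=\frac t{\tau_i}\Big(\|\Delta\|^2-\frac{\langle R_i,\Delta\rangle^2}{\rho_i^2+v_i\tau_i/t}\Big), \tag{2.2}$$

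$$N(H)=t\|B_0H\|^2+\sum_iN_i(B_iH),\qquad M=tB_0^\top B_0+\sum_i\frac t{\tau_i}B_i^\top B_i.$$

The *local norm* is given by $\|(H,E)\|_z^2=N(H)+\|E\|^2$, and $\|\cdot\|_z^*$ is its dual.

## 3 Properties of the Penalized Objective

### 3.1 How Far Can a Residual Move?

The following lemma is the reason that $d$ does not appear in the barrier parameter.

**Lemma 1.** *At a regular state, $\sum_iv_i\le3k$ and every $\chi_i\le e$. Moreover, for all $H\in\mathbb{R}^{k\times d}$ and $i\in[n]$,*

$$\|B_iH\|/\tau_i\le11\sqrt{N(H)}.$$

### 3.2 How Do the Gradient and the Norm Change?

The local norm approximates the Hessian, and it varies slowly.

**Lemma 2.** *At a regular state, the derivative of $g$ along $(X+\lambda H,Le^{\lambda E})$ with $t$ fixed is $\mathcal H(H,E)$, where $\mathcal H$ is self-adjoint and*

$$\tfrac15\|(H,E)\|_z^2\le\langle(H,E),\mathcal H(H,E)\rangle\le4p\|(H,E)\|_z^2.$$

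**Lemma 3.** *Move a regular state along $(te^{\lambda\beta},X+\lambda H,Le^{\lambda E})$, and let $u=|\beta|+\|(H,E)\|_z$. The logarithmic derivatives of each $\tau_i$, and of $N(\widetilde H)$ for each fixed $\widetilde H\ne0$, are $O(pu)$ in absolute value. If $H=0$ and $E=0$, then*

$$\|g'\|_z^*\le|\beta|\big(\|g\|_z^*+O(p\sqrt k)\big).$$

### 3.3 What Is the Barrier Parameter?

For $s>f(X)$ define

$$F(X,s)=\min_{L,\tau\,:\,Q<s}\big\{-\ln(s-Q)+\Phi\big\}.$$

**Theorem 1.** *The function $(41p)^2F$ is a self-concordant barrier for $\{(X,s):f(X)\le s\}$ with parameter*

$$(41p)^2(2k+1)=O(k\log^2(2nk)).$$

The $B_i$ may have any number of rows here. Fixing $s>f_*$ gives a barrier for the sublevel set $\{f\le s\}$ with the same parameter.

**Theorem 2.** *Let $b_1,\dots,b_n$ span $\mathbb{R}^k$ and let $d\ge1$. There are $a_1,\dots,a_n\in\mathbb{R}^d$ for which every self-concordant barrier for the epigraph of (1.1) has parameter at least $k+1$.*

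### 3.4 When Can We Stop?

**Lemma 4.** *If $\|g\|_z^*\le1/72$, then $f(X)-f_*\le4k/t$.*

## 4 Geometric Median Regression in $\widetilde O(\sqrt k)$ Iterations

In this section each of $B_1,\dots,B_n$ has $O(1)$ rows, and $B_0$ has $O(k)$ rows. Let $r$ bound the number of nonzeros in a row of $B$, and set

$$\mathcal T=k^{\omega-1}(k+d)+n\min\{r(r+d),\ k^{\omega-2}(k+d)\}.$$

Let $\kappa=c/p$ for a sufficiently small absolute constant $c$. A state is *centered* if $\|g\|_z^*\le\kappa$.

A *sparsifier* of a state is a pair

$$\widetilde N(H)=t\|B_0H\|^2+\sum_ic_iN_i(B_iH),\qquad\widetilde M=tB_0^\top B_0+\sum_ic_i\frac t{\tau_i}B_i^\top B_i,$$

in which $c_i\ge0$, only $\widetilde O(k)$ of the $c_i$ are nonzero, and $\widetilde N,\widetilde M$ are within a factor 2 of $N,M$.

> **Algorithm 1:** MedianRegression$(X_0,\epsilon)$
>
> 1. Let $f_0=f(X_0)$. If $f_0=0$, return $X_0$. Otherwise modify the quadratic term and initialize by Lemma 5.
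> 2. While $t<8k/(\epsilon f_0)$, perform the following *round*.
>    - Use the previous sparsifier to compute a sparsifier of the current state (Lemma 7).
>    - Multiply $t$ by $1+\kappa/(p\sqrt k)$.
>    - Repeat $C_1p$ times: find $\hat g$ with $\|\hat g-g\|_z^*\le\kappa^2$, and set
>    $$X\leftarrow X-\tfrac1{16p}\widetilde N^{-1}\hat g_X,\qquad L\leftarrow L\big(I-\tfrac1{16p}\hat g_L\big).$$
> 3. Return $X$.

Here $C_1$ is a sufficiently large absolute constant.

### 4.1 Starting and Following the Path

**Lemma 5.** *With high probability, in time $\widetilde O(nr+k^{\omega-1}(k+d))$ we can append $\widetilde O(k)$ rows to $(B_0,A_0)$ so that $f_*$ increases by at most $\epsilon f_0/2$. In the same time we can find a centered state of the new problem with $t=\epsilon(2nk)^{-O(1)}/f_0$, and a sparsifier of it.*

**Lemma 6.** *A round that starts at a centered state, with a sparsifier of that state, ends at a centered state. Throughout the round, $\|g\|_z^*=O(\kappa)$, and $N$ and $M$ stay within a factor 2 of their initial values.*

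### 4.2 Hessian Approximation

**Lemma 7.** *Suppose that a sparsifier $(\widetilde N,\widetilde M)$ of some state is within a factor 4 of the current $(N,M)$. In time $\widetilde O(k^{\omega-1}(k+d))$ we can apply $\widetilde N^{-1}$, and draw centered Gaussians $\xi\in\mathbb{R}^k$ and $\Xi\in\mathbb{R}^{k\times d}$ for which the numbers*

$$\ell_i=\mathbb E\Big[\frac t{\tau_i}\|B_i\xi\|^2+N_i(B_i\Xi)\Big]$$

*satisfy $\sum_i\ell_i\le8k$ and $N_i(B_iH)\le\ell_i\widetilde N(H)$ for all $H$.*

*Let $n_i$ be independent Poisson variables with means $m_i\ge\Lambda\ell_i$, where $\sum_im_i=\widetilde O(k)$. Then with high probability the coefficients $c_i=n_i/m_i$ give a sparsifier of the current state.*

### 4.3 Running Times

**Theorem 3.** *Suppose that $B_1,\dots,B_n$ have $O(1)$ rows each and $B_0$ has $O(k)$ rows. With high probability, Algorithm 1 takes $\widetilde O(\sqrt k)$ steps and time $\widetilde O(\sqrt k\,\mathcal T)$, and returns $X$ with $f(X)\le f_*+\epsilon f(X_0)$. If the quadratic term is absent, we can obtain $f(X)\le(1+\epsilon)f_*$ in the same time.*

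**Theorem 4.** *Under the same assumptions, both accuracy guarantees of Theorem 3 can be achieved with high probability in time $\widetilde O(nkd+k^4d)$.*

**Corollary.** *The following hold with high probability.*

*(a) Consider Euclidean multifacility location with $k$ facilities and $n$ weighted links, where every facility is connected by a path to a fixed site. It can be $(1+\epsilon)$-approximated in time $\widetilde O(\sqrt k\,nd+k^{\omega-1/2}(k+d))$.*

*(b) For any weights $c_{jl}\ge0$, the sum-of-norms clustering objective*

$$\tfrac12\sum_{j\le k}\|x_j-a_j\|^2+\sum_{j<l}c_{jl}\|x_j-x_l\|$$

*can be minimized to additive error $\epsilon f(X_0)$ in time $\widetilde O(k^{\omega-1/2}(k+d))$.*

## A Properties of the Penalized Objective (Proofs)

### A.1 Derivatives

First let $\tau$ be an arbitrary positive vector. Primes denote derivatives at $\lambda=0$ along

$$X+\lambda H,\qquad Le^{\lambda E},\qquad\tau_i(1+\lambda\delta_i). \tag{A.1}$$

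Write

$$\Delta_i=B_iH,\quad y_i=\|\Delta_i\|/\tau_i,\quad Z_i=\Delta_i-\delta_iR_i,\quad\eta_i=\langle P_i,E\rangle,\quad\zeta_i=\langle P_i,E^2\rangle-\eta_i^2.$$

We have $R_i+\lambda\Delta_i=(1+\lambda\delta_i)R_i+\lambda Z_i$. So the $i$th summand of $Q$ is an affine function of $\lambda$ plus $\lambda^2\|Z_i\|^2/(2\tau_i(1+\lambda\delta_i))$. With $m=\|E\|+\|\delta\|_\infty$, this gives

$$Q''=\|B_0H\|^2+2\|B_0LE\|^2+\sum_i\|Z_i\|^2/\tau_i,\qquad|Q'''|\le3mQ''. \tag{A.2}$$

The change in $\ln\sigma_i$ is $\frac12\ln\langle P_i,e^{2\lambda E}\rangle$. This is half the cumulant generating function, at $2\lambda$, of a random variable on the spectrum of $E$ with mean $\eta_i$ and variance $\zeta_i$. Its third central moment is at most $2\|E\|\zeta_i$ in absolute value. Hence $x_i=\ln\chi_i$ satisfies

$$x_i'=\eta_i-\delta_i,\qquad|x_i'|\le m,\qquad x_i''=2\zeta_i+\delta_i^2,\qquad|x_i'''|\le4mx_i''.$$

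It follows that

$$\Phi'=\langle W-W_0-I,E\rangle-\sum_iv_i\delta_i,\qquad\Phi''=\sum_i\big[h_i(\eta_i-\delta_i)^2+2w_i\zeta_i+v_i\delta_i^2\big]. \tag{A.3}$$

The $i$th term of $\Phi'''$ is $\psi'''(x_i)(x_i')^3+3h_ix_i'x_i''+w_ix_i'''-2\mu\delta_i^3$. Since $\psi'''\le p\psi''$ and $h_i\le pw_i$, we get $|\Phi'''|\le(3p+4)m\Phi''$. Thus $D=tQ''+\Phi''$ satisfies

$$t|Q'''|+|\Phi'''|\le5p\,(\|E\|+\|\delta\|_\infty)\,D. \tag{A.4}$$

By (2.2), and because $w_i\eta_i^2\le h_i(\eta_i-\delta_i)^2+2v_i\delta_i^2$, we also have

$$N(H)\le D,\qquad\langle W,E^2\rangle=t\|B_0LE\|^2+\sum_iw_i(\zeta_i+\eta_i^2)\le2D. \tag{A.5}$$

Now assume (2.1), and put

$$\gamma_i=1-\rho_i^2/\tau_i^2=2v_i/(t\tau_i)\in(0,1].$$

Then $\rho_i^2+v_i\tau_i/t=(\rho_i^2+\tau_i^2)/2$. So the minimizer in (2.2) is $\delta_i^*(\Delta)=2\langle R_i,\Delta\rangle/(\rho_i^2+\tau_i^2)$, and Cauchy–Schwarz gives

$$|\delta_i^*(\Delta)|\le\frac{\|\Delta\|}{\tau_i},\qquad N_i(\Delta)\ge\frac t{\tau_i}\cdot\frac{\tau_i^2-\rho_i^2}{\tau_i^2+\rho_i^2}\|\Delta\|^2\ge v_i\frac{\|\Delta\|^2}{\tau_i^2}. \tag{A.6}$$

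Suppose next that (2.1) continues to hold as the state moves. Let $\beta=t'/t$ and $\delta_i=\tau_i'/\tau_i$. Differentiating (2.1) gives

$$\delta_i=\delta_i^*(\Delta_i)+\frac{\gamma_i}{2-\gamma_i}\Big(\frac{v_i'}{v_i}-\beta\Big),\qquad v_i'=h_i(\eta_i-\delta_i). \tag{A.7}$$

Solving for $\delta_i$ yields

$$|\delta_i|\le y_i+\min\{1,h_i/v_i\}\,|\eta_i|+\gamma_i|\beta|. \tag{A.8}$$

For a fixed $\Theta$, we may differentiate the minimum defining $N_i(\Theta)$ with its minimizer held fixed. The change in $R_i$ contributes $-2\delta_i^*(\Theta)N_i(\Theta,\Delta_i)$. Therefore

$$|N_i(\Theta)'|\le\Big(|\beta|+|\delta_i|+\frac{|v_i'|}{v_i}\Big)N_i(\Theta)+\frac{2\|\Theta\|}{\tau_i}\sqrt{N_i(\Theta)N_i(\Delta_i)}. \tag{A.9}$$

Relations (A.6)–(A.9) concern a single term. They hold for any motion of $(t,R_i,\sigma_i)$, with $\Delta_i=R_i'$ and $\eta_i=\sigma_i'/\sigma_i$.

### A.2 The Local Norm

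**Proof of Lemma 1.** We have $\sum_iw_i\le\operatorname{tr}W\le2k$. Thus $\sum_iv_i\le3k$ and $\chi_i^p\le2k\le e^p$.

If $\chi_i\ge1/e$, then $\chi_i^{p-2}\le e^2\chi_i^p$. Otherwise $\chi_i^{p-2}\le1/(2nk)\le\mu$. In both cases $\chi_i^{p-2}+\mu\le e^2v_i$. For $U=L^{-1}H$, regularity and (A.6) now give

$$\|U\|^2\le2\langle W,UU^\top\rangle=2t\|B_0H\|^2+2\sum_i(\chi_i^{p-2}+\mu)y_i^2\le2e^2N(H).$$

Hence $y_i=\|B_iLU\|/\tau_i\le\chi_i\|U\|\le\sqrt2e^2\sqrt{N(H)}\le11\sqrt{N(H)}$. ∎

**Proof of Lemma 2.** The derivative of $g$, paired with $(\widetilde H,\widetilde E)$, is the mixed second derivative of

$$G_t\big(X+\lambda H+\tilde\lambda\widetilde H,\ Le^{\lambda E}e^{\tilde\lambda\widetilde E}\big).$$

The function $G_t$ depends on $L$ only through $LL^\top$. Moreover, $e^{\lambda E}e^{2\tilde\lambda\widetilde E}e^{\lambda E}$ and $e^{2(\lambda E+\tilde\lambda\widetilde E)}$ agree to second order. So $\mathcal H$ is the Hessian at zero of $(H,E)\mapsto G_t(X+H,Le^E)$. It is self-adjoint, and by the Schur complement formula its quadratic form is $\min_\delta D$.

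By (A.5), $N(H)\le D$ and $\|E\|^2\le4D$. This is the lower bound. For the upper bound take $\delta_i=\delta_i^*(\Delta_i)$. Then (A.2) and (A.3) give

$$D\le N(H)+2p\sum_iv_i\delta_i^2+2p\langle W,E^2\rangle\le(2p+1)N(H)+4p\|E\|^2.\qquad∎$$

**Proof of Lemma 3.** Lemma 1 and (A.8) give $|\delta_i|=O(u)$. Then (A.7) gives $|v_i'|/v_i=O(pu)$. Sum (A.9) with $\Theta=B_i\widetilde H$. By Lemma 1 and Cauchy–Schwarz, its last terms total at most $22N(\widetilde H)\sqrt{N(H)}$. This proves the first claim.

If $H=0$ and $E=0$, then $|\delta_i|\le\gamma_i|\beta|$ and

$$g_X'=\beta g_X-t\sum_i\delta_iB_i^\top Y_i,\qquad g_L'=\beta W_0-\sum_ih_i\delta_iP_i.$$

The sum in $g_X'$, including the factor $t$, pairs with $\widetilde H$ to give at most

$$2|\beta|\sum_iv_i\|B_i\widetilde H\|/\tau_i\le2|\beta|\sqrt{3kN(\widetilde H)}.$$

The sum in $g_L'$ pairs with $\widetilde E$ to give at most

$$p|\beta|\sum_iw_i|\langle P_i,\widetilde E\rangle|\le p|\beta|\sqrt{2k\langle W,\widetilde E^2\rangle}\le2p|\beta|\sqrt k\,\|\widetilde E\|.$$

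Finally, $\|W_0\|\le2\sqrt k$. ∎

### A.3 The Barrier

**Proof of Theorem 1.** Let $\mathcal G=-\ln(s-Q)+\Phi$ and $S=LL^\top$.

*The minimum is attained.* Suppose $Q<s\le s_0$. Then $\tau_i\le2s_0$ and $\|B_0L\|^2\le2s_0$. Also $\psi(\ln\chi_i)\ge\mu\sigma_i^2/(8s_0^2)$. By the rank assumption there are $c',C'>0$, depending on the data and $s_0$, such that

$$\Phi\ge c'\operatorname{tr}S-\tfrac12\ln\det S-\mu\sum_i\ln\tau_i-C'.$$

So $\mathcal G$ has compact sublevel sets in $(S,\tau)$. The same bound shows that $F+\ln(s-f(X))$ is bounded below for $s\le s_0$. Thus $F$ tends to infinity at the boundary.

*The minimizer is smooth.* Extend (A.1) by letting $s$ move linearly. Put $t=1/(s-Q)$ and $a=t(s'-Q')$. Then

$$\mathcal G'=-a+\Phi',\qquad\mathcal G''=a^2+D,\qquad\mathcal G'''=-2a^3-3atQ''+tQ'''+\Phi'''.$$

Any two pairs $(S,\tau)$ are joined by a curve of the form (A.1), and $Q$ is convex on it. Since $W\succ0$, (A.3) and (A.5) give $D>0$ whenever $(E,\delta)\ne0$. So the minimizer is unique and nondegenerate. By the implicit function theorem it depends smoothly on $(X,s)$. Its stationarity conditions are (2.1) and $W=I$, so it defines a regular state.

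*The derivatives of $F$.* Restrict $F$ to a line. Write the minimizer along it as $Le^{E(\lambda)}$ and $\tau_i(1+\delta_i(\lambda))$. In (A.1), take $E=E'(0)$ and $\delta=\delta'(0)$.

The resulting curve is within $O(\lambda^2)$ of the minimizer. So the value of $\mathcal G$ on it exceeds $F$ by $O(\lambda^4)$, and the first three derivatives of the two functions agree. In particular $F''=J$, where $J=a^2+D\ge0$.

Equation (2.1) holds along the curve of minimizers, with $\beta=-a$. By (A.5), (A.8) and Lemma 1,

$$\|E\|\le2\sqrt J,\qquad\|\delta\|_\infty\le(11+2+1)\sqrt J.$$

Hence (A.4) gives

$$|F'''|\le(3+80p)J^{3/2}\le82p\,J^{3/2}.$$

Since $W=I$, we have $F'=-a-\langle W_0,E\rangle-\sum_iv_i\delta_i$ and $\operatorname{tr}W_0+\sum_iv_i=2k$. By Cauchy–Schwarz,

$$(F')^2\le(2k+1)\Big(a^2+\langle W_0,E^2\rangle+\sum_iv_i\delta_i^2\Big)\le(2k+1)J.$$

Multiplying $F$ by $(41p)^2$ gives the theorem. ∎

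**Proof of Theorem 2.** We use a local form of the lower bound argument in [15, Section 4.3]. Assume that $b_1,\dots,b_k$ are independent, and let $b_1^*,\dots,b_k^*$ be the dual basis. Take $a_i=0$ for $i\le k$ and $a_i=e_1$ for $i>k$.

Restrict a barrier of parameter $\nu$ to matrices $X=\sum_j\xi_jb_j^*e_1^\top$. For $\|\xi\|_\infty\le r_0$ with $r_0$ small, the objective is $\|\xi\|_1$ plus an affine function. Subtract this affine function from $s$. We obtain a barrier $F_1$ with parameter $\nu$ for a set that agrees with $\{s\ge\|\xi\|_1\}$ wherever $\|\xi\|_\infty\le r_0$.

For small $\alpha>0$, let $z=(\alpha\mathbf 1,k\alpha+\alpha^2)$. Let $u_j=(e_j,1)$ for $j\in[k]$, and $u_0=(0,1)$. Put $\phi_j(\lambda)=F_1(z+\lambda u_j)$.

The domain of $\phi_j$ contains $[0,3r_0/4]$. Its left endpoint is $-l_j$, where $l_0=\alpha^2$ and $l_j=\alpha+\alpha^2/2$ for $j\in[k]$. Fact 1 gives $\phi_j''(\lambda)\ge(\lambda+l_j)^{-2}$ and $\phi_j'(r_0/2)\le4\nu/r_0$. Integrating,

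$$\phi_j'(0)\le-1/l_j+(4\nu+2)/r_0.$$

The origin belongs to the set, and $z=\alpha^2u_0+\alpha\sum_{j\in[k]}u_j$. By Fact 1 again,

$$\nu\ge\langle\nabla F_1(z),-z\rangle\ge1+\frac k{1+\alpha/2}-(k\alpha+\alpha^2)\frac{4\nu+2}{r_0}.$$

Let $\alpha\to0$. ∎

### A.4 The Optimality Gap

**Proof of Lemma 4.** The state is regular, because $\|W-I\|\le\|g\|_z^*$. Let $H=X_*-X$ and $R_i^+=R_i+B_iH$. Define

$$q_i=\|R_i^+\|/\tau_i,\qquad u_i=t\big(\|R_i^+\|-\langle Y_i,R_i^+\rangle\big),\qquad U=\tfrac t2\|B_0H\|^2+\sum_iu_i.$$

By (2.1), $t(\rho_i-\rho_i^2/\tau_i)\le v_i$. So

$$t(f_*-f(X))=\langle g_X,H\rangle+U-t\sum_i\Big(\rho_i-\frac{\rho_i^2}{\tau_i}\Big)\ge\langle g_X,H\rangle+U-3k. \tag{A.10}$$

Since $\|Y_i\|\le1-\gamma_i/2$, we have $u_i\ge q_iv_i$ and $\frac t{\tau_i}\|R_i^+-q_iR_i\|^2\le2q_iu_i$. Taking $\delta=q_i-1$ in (2.2) gives

$$N_i(B_iH)\le2q_iu_i+v_i(q_i^2+1)\le3q_iu_i+v_i.$$

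Lemma 1 gives $q_i\le1+11\sqrt{N(H)}$. Summing over $i$,

$$N(H)\le3\big(1+11\sqrt{N(H)}\big)U+3k.$$

If $N(H)\ge6k$, this implies $\sqrt{N(H)}\le72U$. So in all cases $\sqrt{N(H)}\le72U+\sqrt{6k}$. Therefore $\langle g_X,H\rangle+U\ge-k$, and (A.10) proves the lemma. ∎

## B The Algorithm (Proofs)

### B.1 Starting and Following the Path

**Proof of Lemma 5.** Let $\Pi$ be the embedding of Fact 2 for $B$. Add $\frac\epsilon{16f_0}\|\Pi B(X-X_0)\|^2$ to the quadratic term. This vanishes at $X_0$. At the old minimizer it is at most $\epsilon f_0/2$, because $\|B(X_*-X_0)\|\le2f_0$. The new matrix $B_0^\top B_0$ is positive definite and dominates $\frac\epsilon{16f_0}B^\top B$.

Take $X=X_0$ and $t=\epsilon\theta/f_0$, where $\theta=(2nk)^{-C}$ for a large constant $C$. Use a Cholesky factorization to choose $L$ with $W_0=I$. By (2.1), $\tau_i\ge2\mu/t$. Hence

$$\sum_i\chi_i^2\le\frac{t^2}{4\mu^2}\|BL\|^2\le4n^2\theta,\qquad\sum_i\frac t{\tau_i}B_i^\top B_i\preceq8n\theta\cdot tB_0^\top B_0.$$

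The first bound gives $\|W-I\|\le\sum_iw_i\le\kappa/2$. The second shows that setting every $c_i=0$ gives a sparsifier. By Lemma 1,

$$|\langle g_X,H\rangle|\le\big(\sqrt{2tf_0}+11tf_0\big)\sqrt{N(H)}\le\tfrac\kappa2\sqrt{N(H)}.$$

So the state is centered. ∎

**Proof of Lemma 6.** Let $|(H,E)|^2=\widetilde N(H)+\|E\|^2$, with dual norm $|\cdot|_*$. Interpolate each move by a curve of the form in Lemma 3. Assume for now that the state stays regular, and that $N$ stays within a factor 2 of its initial value. Then $|\cdot|$ and $\|\cdot\|_z$ are within a factor 2. All implied constants below are independent of $c$.

By Lemma 3 and Grönwall's inequality, $|g|_*=O(\kappa)$ during and after the increase of $t$.

Consider an inner step that starts with $|g|_*=O(\kappa)$. We have $I+E=e^{E_1}$ with $\|E_1-E\|\le\|E\|^2$. So the step differs from the exact preconditioned gradient step by $O(\kappa^2/p)$ in the norm $|\cdot|$.

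By Lemma 2, the average of $\mathcal H$ over any part of the step has its spectrum in $[1/20,16p]$ relative to $|\cdot|^2$. Hence, after a fraction $\lambda$ of the step,

$$|g(\lambda)|_*\le\Big(1-\frac\lambda{320p}\Big)|g(0)|_*+O(\lambda\kappa^2)\le\Big(1-\frac\lambda{320p}\Big)|g(0)|_*+\frac\lambda{320p}\cdot\frac\kappa4.$$

The second inequality holds for small $c$. Thus $|g|_*$ stays $O(\kappa)$. After $C_1p$ steps it is at most $\kappa/2$, so the final state is centered.

Each inner step has length $O(\kappa/p)$, so the whole round has length $O(\kappa)$. By Lemma 3, $N$, $t$ and all the $\tau_i$ change by factors $e^{O(p\kappa)}=e^{O(c)}$. The same is then true of $M$. Also $\|W-I\|=O(\kappa)$ throughout. For small $c$, both of our assumptions therefore hold strictly, and by continuity neither can fail. ∎

### B.2 Hessian Approximation

**Proof of Lemma 7.** Using (2.2) at the state of the given sparsifier, write

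$$\widetilde N(H)=\langle H,\widetilde MH\rangle-\sum_j\langle V_j,H\rangle^2,\qquad V_j=\alpha_jB_j^\top R_j,\qquad\alpha_j^2\rho_j^2\le c_jt/\tau_j.$$

Here $j$ ranges over the $\widetilde O(k)$ retained terms. Let $\mathcal VH=(\langle V_j,H\rangle)_j$ and $K=\mathcal V\widetilde M^{-1}\mathcal V^*$, where $\widetilde M$ acts on $\mathbb{R}^{k\times d}$ by left multiplication. Then

$$\operatorname{tr}K\le\sum_jc_j\frac t{\tau_j}\operatorname{tr}(B_j\widetilde M^{-1}B_j^\top)\le k.$$

Since $\widetilde N\succ0$, we have $K\prec I$. The Woodbury formula gives

$$\widetilde N^{-1}=\widetilde M^{-1}+T,\qquad T=\widetilde M^{-1}\mathcal V^*(I-K)^{-1}\mathcal V\widetilde M^{-1}\succeq0.$$

Taking traces of operators on $\mathbb{R}^{k\times d}$,

$$\operatorname{tr}(\widetilde NT)=\operatorname{tr}(I-\widetilde N\widetilde M^{-1})=\operatorname{tr}K\le k.$$

The entries of $K$ are $\alpha_j\alpha_l\langle B_j\widetilde M^{-1}B_l^\top,R_jR_l^\top\rangle$. They can be read from two Gram matrices of order $\widetilde O(k)$. So in time $\widetilde O(k^{\omega-1}(k+d))$ we can factor $\widetilde M$ and $I-K$, and apply $\mathcal V$ and $\mathcal V^*$. In that time we can apply $\widetilde N^{-1}$, and draw $\xi$ and $\Xi$ with covariances $\widetilde M^{-1}$ and $T$.

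Now return to the current state. Let $\mathcal N_i$ be the operator of the form $H\mapsto N_i(B_iH)$. Then

$$\ell_i=\frac t{\tau_i}\operatorname{tr}(B_i\widetilde M^{-1}B_i^\top)+\operatorname{tr}(\mathcal N_iT).$$

The first terms sum to at most $4k$, because $M\preceq4\widetilde M$. The second terms sum to at most $4\operatorname{tr}(\widetilde NT)\le4k$.

Since $N_i(\Delta)\le\frac t{\tau_i}\|\Delta\|^2$, the first term bounds the operator norm of $\mathcal N_i^{1/2}\widetilde M^{-1}\mathcal N_i^{1/2}$. The second bounds that of $\mathcal N_i^{1/2}T\mathcal N_i^{1/2}$. Hence

$$\mathcal N_i\preceq\ell_i\widetilde N\preceq4\ell_iN,\qquad\frac t{\tau_i}B_i^\top B_i\preceq\ell_i\widetilde M\preceq4\ell_iM.$$

Each sampled term thus has norm at most $4/\Lambda$ relative to $N$, and likewise relative to $M$. Apply Fact 3 to both sums. To do so, split the deterministic term into small pieces, and view each Poisson variable as a limit of sums of Bernoulli variables. ∎

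### B.3 Running Times

**Solving (2.1).** At a regular state,

$$\max\{\rho_i,2\mu/t\}\le\tau_i\le\rho_i+6k/t.$$

These endpoints have ratio $O(n)$. So bisection finds $\tau_i$ to relative error $\theta=(\epsilon/(nk))^{C}$ in $\widetilde O(1)$ operations, for any constant $C$.

This error changes $w_i$, $v_i$ and the minimum in (2.2) by factors $1\pm O(p\theta)$. By Lemma 1 it changes $g$ by $O(\theta(tf(X)+pk))$ in the dual norm. Lemmas 4 and 6 give $tf(X)=O(k/\epsilon)$ at every iterate. So the error is negligible for large $C$, and we treat $\tau$ as exact.

**Proof of Theorem 3.** Lemmas 5–7 keep the state centered after every round. There are $O(p^2\sqrt k\log(nk/\epsilon))$ rounds, each with $O(p)$ steps. At the end, Lemma 4 gives error at most $\epsilon f_0/2$ for the modified objective. By Lemma 5, the error for the original objective is at most $\epsilon f_0$.

To compute $g$ we need a product with $B$, a product with $B^\top$, the diagonal of $BLL^\top B^\top$, and a weighted Gram matrix of $B$. We also need $\widetilde O(1)$ products of $k\times k$ by $k\times(k+d)$ matrices. Working either row by row or in blocks of $k$ rows, this takes time $\widetilde O(\mathcal T)$.

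By Fact 4, $\Lambda$ draws of $(\xi,\Xi)$ estimate every $\ell_i$ within a factor 2. So a new sparsifier also costs $\widetilde O(\mathcal T)$. A union bound over all steps gives the success probability.

If the quadratic term is absent, let $X_0$ minimize $\|\Pi(BX-A)\|$, with $\Pi$ as in Fact 2. Since $\Pi$ has $O(n)$ unit columns,

$$\|B(X_0-X_*)\|\le\sqrt2\,\|\Pi(BX_*-A)\|=O(\sqrt n)f_*.$$

Thus $f(X_0)=O(n)f_*$, and it suffices to divide $\epsilon$ by $O(n)$. ∎

**Proof of the Corollary.** Part (a) is Theorem 3 with $r=2$.

In part (b) we have $n\le k^2$, $r=2$, $B_0=I$, and $A_i=0$ for $i\ge1$. Each of $\rho_i$, $\|B_i\Xi\|$ and $\langle R_i,B_i\Xi\rangle$ is determined by $O(1)$ entries of $XX^\top$, $\Xi\Xi^\top$ and $X\Xi^\top$. The sum $\sum_iB_i^\top Y_i$ is a $k\times k$ Laplacian times $X$. So every step takes time $\widetilde O(k^{\omega-1}(k+d))$. ∎

## C The $\widetilde O(nkd+k^4d)$ Time Implementation

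### C.1 Stale Terms

To *refresh* term $i$ is to store the current $t$ and $R_i$, together with $\bar\sigma_i=\|B_iL\Gamma\|$. Here $\Gamma$ is a fresh $k\times\Lambda$ Gaussian matrix with entries of variance $1/\Lambda$. By Fact 4, $\bar\sigma_i=(1\pm\kappa^3)\sigma_i$ with high probability. Once $L\Gamma$ is known, a refresh takes time $\widetilde O(kd)$. Bars denote quantities computed from the stored values through (2.1) and (2.2).

Consider a move that changes $\ln t$ by $\beta$, $X$ by $H$, and $L$ by $LE$. Its *stale length* for term $i$ is

$$\bar u_i=|\beta|+\sqrt{\bar N_i(B_iH)/\mu}+\|B_iLE\|/\bar\tau_i.$$

**Lemma 8.** *Suppose that the stale lengths since term $i$ was last refreshed sum to at most $\kappa^3$. Then $\bar t,\bar\tau_i,\bar v_i,\bar N_i$ are within a factor 2 of their current values, and for all $\Theta$,*

$$|t\langle Y_i-\bar Y_i,\Theta\rangle|\le\sqrt{v_iN_i(\Theta)}.$$

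**Proof.** Join the stored triple $(\ln t,R_i,\sigma_i)$ to the current one by a polygonal path through its true values at all states since the refresh. Define the speed on this path by

$$u=|\beta|+\sqrt{N_i(R_i')/\mu}+|\sigma_i'|/\tau_i.$$

We have $w_i/v_i\le3\chi_i$. This is clear if $\chi_i\ge1/e$, and otherwise $w_i\le2\mu\chi_i^2$. Hence $(h_i/v_i)|\eta_i|\le3pu$.

By (A.6)–(A.9), the logarithmic derivatives of $\tau_i$, $v_i$ and $N_i(\Theta)$ are now $O(p^2u)$. Furthermore,

$$t\langle Y_i',\Theta\rangle=N_i(R_i',\Theta)+\big(\delta_i^*(R_i')-\delta_i\big)\frac t{\tau_i}\langle R_i,\Theta\rangle.$$

The first term is at most $u\sqrt{\mu N_i(\Theta)}$ in absolute value. By (A.7), $|\delta_i^*(R_i')-\delta_i|=O(\gamma_ip^2u)$. Also

$$\gamma_it\|\Theta\|=2v_i\|\Theta\|/\tau_i\le2\sqrt{v_iN_i(\Theta)}.$$

So $|t\langle Y_i',\Theta\rangle|=O(p^2u)\sqrt{v_iN_i(\Theta)}$.

The first segment of the path only corrects $\sigma_i$. It has length $O(\kappa^3)$, by (A.8) and $\chi_i\le e$. As long as the factor 2 comparisons hold, the remaining segments also have total length $O(\kappa^3)$. Since $p^2\kappa^3\le c^3$, integration and continuity give both claims. ∎

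### C.2 Sampling Without Reading Every Term

The following data structure is a variant of the samplers in [2, 3].

**Lemma 9.** *Let $q_i(x)=\|\mathcal A_ix\|^2$ for $i\in[n]$ be forms on $\mathbb{R}^D$, where $\mathcal A_i$ and its adjoint can be applied in time $O(D)$. After $\widetilde O(nD)$ preprocessing, we can support the following operations:*

- *Replace one form, in time $\widetilde O(D)$.*
- *Given $x$, list the nonzero values among independent Poisson variables with means $q_i(x)$, in time $\widetilde O(D(1+\sum_iq_i(x)))$.*

*This succeeds with high probability for polynomially many operations, each of which may depend on earlier outputs.*

**Proof.** Use a balanced binary tree. Leaf $i$ stores $\Gamma_i\mathcal A_i$, where $\Gamma_i$ is an independent Gaussian matrix with $\Lambda$ rows and entries of variance $1/\Lambda$. Every other node stores the sum of its children. A replacement updates one path.

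For $x$ independent of the $\Gamma_i$, applying the matrix at a node to $x$ estimates the total of $q_i(x)$ below that node. By Fact 4, all these estimates have relative error at most $1/(4\log_2(2n))$ with high probability.

Let $Z$ be the estimate at the root. Draw a Poisson number of walks down the tree, with mean $CZ$ for a large constant $C$. Each walk chooses a child with probability proportional to its estimate. The probability $\pi_i$ of reaching leaf $i$ is computed along the walk, and it satisfies $CZ\pi_i\ge q_i(x)$. Keep the walk with probability $q_i(x)/(CZ\pi_i)$.

By Poisson thinning, the output has exactly the required law whenever the estimates are accurate. So we may couple the execution to one that uses an ideal sampler, and the two agree until the first inaccurate estimate. The forms and queries in the ideal execution are independent of the $\Gamma_i$. A union bound completes the proof. ∎

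### C.3 Proof of Theorem 4

Initialize by Lemma 5 and refresh every term. Maintain the sum $\bar G=\sum_iB_i^\top\bar Y_i$. Also maintain samplers from Lemma 9 for the forms

$$\bar N_i(B_iH),\qquad\|B_i\xi\|^2/\bar\tau_i^2,\qquad\bar t\,\|B_i\xi\|^2/\bar\tau_i,\qquad\bar v_ix^2,\qquad x^2.$$

The variables are $H\in\mathbb{R}^{k\times d}$, $\xi\in\mathbb{R}^k$ and $x\in\mathbb{R}$. Sums of independent Poisson variables are Poisson, so we can sample with means given by any sum of $\widetilde O(1)$ such queries. The setup takes time $\widetilde O(nkd+k^\omega d)$.

*Refreshing.* After each move, take a fresh $\Gamma$ and draw Poisson variables with means

$$m_i=\Lambda\Big(\frac1{\sqrt k}+\frac{\sqrt k}\mu\bar N_i(B_iH)+\frac{\sqrt k}{\bar\tau_i^2}\|B_iLE\Gamma\|^2\Big).$$

Refresh the terms whose variables are nonzero.

We have $|\beta|\le1/\sqrt k$. By Fact 4 and the inequality of arithmetic and geometric means, $m_i\ge\Lambda\bar u_i/3$. Starting from a refresh of term $i$, the indicator that there has been no further refresh, multiplied by the exponential of the accumulated means, is a martingale. So the term accumulates stale length above $\kappa^3$ without a refresh with probability at most $e^{-\Lambda\kappa^3/3}$. With high probability, Lemma 8 therefore applies to all terms at all iterates.

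Each move has local norm $O(1)$. Since $w_i\ge\mu\chi_i^2$,

$$\sum_i\|B_iLE\|^2/\tau_i^2=\sum_i\chi_i^2\langle P_i,E^2\rangle\le\langle W,E^2\rangle/\mu=O(1/\mu).$$

Hence $\sum_im_i=\widetilde O(n/\sqrt k)$. Over all $\widetilde O(\sqrt k)$ moves, refreshing takes time $\widetilde O(nkd+k^3d)$.

*Sparsifiers.* Let $\bar\ell_i$ be the average of $\bar t\|B_i\xi\|^2/\bar\tau_i+\bar N_i(B_i\Xi)$ over $\Lambda$ draws from Lemma 7. By Lemma 8 and Fact 4, it is within a constant factor of $\ell_i$. We sample with means $\Theta(\Lambda\bar\ell_i)$, and compute the current data only for the $\widetilde O(k)$ sampled terms. By Lemma 7 this gives the next sparsifier.

*Gradients.* Draw Poisson variables $n_i$ with means $m_i=\Lambda k(\bar v_i+\bar\ell_i)$. These means sum to $\widetilde O(k^2)$. Put

$$g_i=\big(tB_i^\top(Y_i-\bar Y_i),\ w_iP_i\big),\qquad\hat g=\big(tB_0^\top(B_0X-A_0)+t\bar G,\ W_0-I\big)+\sum_i\frac{n_i}{m_i}g_i.$$

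Then $\mathbb E\hat g=g$. In the norm from the proof of Lemma 6, Lemmas 7 and 8 give $|g_i|_*^2\le v_i\ell_i+v_i^2$. Therefore

$$\mathbb E|\hat g-g|_*^2=\sum_i\frac{|g_i|_*^2}{m_i}=O\Big(\frac{\sum_iv_i}{\Lambda k}\Big)=O(1/\Lambda).$$

For large $\Lambda$, the error is at most $\kappa^2/6$ with probability at least $9/10$. Take $\Lambda$ independent estimates, and select one that is within $\kappa^2/3$ of more than half of them. With high probability such an estimate exists and has error at most $\kappa^2/2$. Its error in $\|\cdot\|_z^*$ is then at most $\kappa^2$, as Algorithm 1 requires.

*Total cost.* Drawing $\widetilde O(k^2)$ terms takes time $\widetilde O(k^3d)$. Computing their current data and summing their contributions, in blocks of $k$, takes time $\widetilde O(k^\omega(k+d))$. These costs dominate those of the sparsifier and of the update to $(X,L)$. The total time is

$$\widetilde O\big(nkd+k^{7/2}d+k^{\omega+3/2}\big)=\widetilde O(nkd+k^4d).$$

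Correctness, and the choice of $X_0$ for relative error, are as in Theorem 3. ∎
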